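\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\RD}{\mathcal{RD}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\prf}{\noindent{\bf Proof}: }
\newcommand{\eop}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{The Gaussian Many-Help-One Problem on Vector Trees with Scalar Branch Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several terminals separately encode jointly Gaussian vectors, and a decoder
estimates one vector of the source. For memoryless scalar sources on a
Gauss-Markov tree, Tavildar, Viswanath and Wagner showed that Gaussian
quantization followed by binning is optimal. We prove this for trees of
\emph{vectors} under a constraint on the error covariance matrix, provided
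that every vertex with two or more children is scalar. No time-sharing is
needed. Under a determinant constraint, the root may be a vector with any
number of children. The optimality extends, under mean squared error, to
stationary tree sources with scalar branch vertices, summable autocovariance
and nonsingular spectrum. The memoryless results are the best possible in
terms of graph and dimensions: every other connected graph or assignment of
dimensions supports a source for which the scheme is suboptimal.
\end{abstract}

\section{Introduction}

This paper concerns the many-help-one problem for Gaussian vectors. Its
ingredients are as follows.
\begin{itemize}
\item \emph{Sources}: Jointly Gaussian vectors $x_v$ are indexed by the
vertices of a graph with root $0$. Outside Section~\ref{sec:memory} they are
i.i.d.\ over time.
\item \emph{Encoders}: Each of $N$ encoders sees one vertex and sends a
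rate-limited message. Any vertex, including the root, may be unobserved.
\item \emph{Decoder}: From the $N$ messages, the decoder estimates $x_0$.
\item \emph{Problem statement}: Find all achievable combinations of rates and
error covariance.
\end{itemize}

Tavildar, Viswanath and Wagner \cite{TVW} solved this problem for trees of
scalars. The optimal scheme separates the analog and digital parts of the
task: each encoder applies a Gaussian vector quantizer and then bins its
output. For vectors under a covariance constraint, Rahman and Wagner
\cite{RW} proved the same conclusion for a single helper.

We prove a theorem that contains both results. Separation is optimal on every
vector Gauss-Markov tree whose branch vertices are scalar
(Section~\ref{sec:tree}). The number of helpers and all other dimensions are
arbitrary, and the covariance matrices need not commute.
Section~\ref{sec:memory} treats stationary sources on such trees.
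Section~\ref{sec:converse} shows that no weaker condition on the graph and the
dimensions suffices. This answers the graphical form of the question, raised
in \cite{TVW}, of whether tree structure is necessary.

\section{The Vector Tree Structure Problem}\label{sec:tree}

This section proceeds in four steps:
\begin{itemize}
\item we define the sources and the coding problem, and list the known cases
(Sections~\ref{sec:model} and~\ref{sec:problem});
\item we recall the region achieved by separation (Section~\ref{sec:inner});
\item for nonsingular sources, we derive an outer bound and match it to that
region (Section~\ref{sec:outer});
\item we remove the nonsingularity assumption (Section~\ref{sec:main}).
\end{itemize}
Logarithms are natural, $\ip{X}{Y}=\tr(XY)$, and $[k]=\{1,\dots,k\}$. We write
$\Cov(x|y)$ for the covariance of $x-\E[x|y]$. A matrix attached to some of
the vertices is padded with zeros when it appears next to a larger one.
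Superscripts $i,j,k$ on matrices are indices, never powers.

\subsection{Vector Gauss-Markov Trees}\label{sec:model}

Take a finite tree with root $0$, and let $p(v)$ be the parent of $v$. A
\emph{vector Gauss-Markov tree} is a family $x=(x_v)$ with
$x_v\in\mathbb{R}^{m_v}$ and
\[
x_v=A_vx_{p(v)}+w_v\qquad(v\neq0),
\]
where $x_0$ and the $w_v$ are independent zero-mean Gaussian vectors. Let $K$
be the covariance of $x$. We always assume that each diagonal block $K_{vv}$ is
nonsingular, but $K$ itself may be singular. For $K\succ0$, the tree property
is equivalent to $(K^{-1})_{uv}=0$ for all distinct nonadjacent $u,v$.

A \emph{branch vertex} is a vertex with at least two children. A vertex is
\emph{scalar} if $m_v=1$. We say that $u$ is \emph{below} $v$ if it is a proper
descendant of $v$.

\subsection{Problem Statement}\label{sec:problem}

Encoder $i$ sits at vertex $v_i$. It maps $n$ samples $x_{v_i}^n$ to a message
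$C_i$ that takes at most $e^{nR_i}$ values. The error matrix of the code is
\[
E=\frac1n\sum_{t=1}^n\Cov\big(x_0(t)\,\big|\,C_1,\dots,C_N\big).
\]
Let $\RD^*$ be the closure of the set of pairs $(R,D)$ for which some code has
rates $R$ and $E\preceq D$. Let $\RD^*_{\det}$ be the closure of the set of
pairs $(R,\delta)$ for which some code has rates $R$ and
$\frac12\log\det E\le\delta$.

The closest solved cases are these:
\begin{itemize}
\item scalar trees \cite{TVW}, building on the one-helper problem \cite{O97}
and the CEO problem \cite{O05,PTR};
\item two vector vertices under a covariance constraint \cite{RW};
\item a vector star centered at the root (the vector CEO problem) under
logarithmic loss or a determinant constraint \cite{UAZ};
\item independent scalar CEO problems encoded together \cite{EU}.
\end{itemize}
For the vector CEO problem under a covariance constraint, there are outer
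bounds \cite{EU,WC13,WC14}, and those of \cite{WC13,WC14} are tight at high
resolution.\footnote{The preprint \cite{XW} announces a complete solution
under a trace constraint. We do not use it, and the lattice example of
Section~\ref{sec:converse} appears to conflict with it.}

\subsection{Analog-Digital Separation Strategy}\label{sec:inner}

Let $Q=(Q_1,\dots,Q_N)$ with $Q_i\succeq0$ of size $m_{v_i}$. Encoder $i$ uses
the test channel $u_i=Q_i^{1/2}x_{v_i}+z_i$, where the $z_i$ are independent
standard Gaussian vectors. For $\A\subseteq[N]$ put $Q_\A=\sum_{i\in\A}Q_i$,
$R(\A)=\sum_{i\in\A}R_i$, and
\begin{align*}
f_\A(Q)&=I(x;u_\A|u_{\A^c})
 =\frac12\log\frac{\det(I+KQ_{[N]})}{\det(I+KQ_{\A^c})},\\
\Delta(Q)&=\Cov(x_0|u_{[N]})=\big[(I+KQ_{[N]})^{-1}K\big]_{00}.
\end{align*}
Define
\[
\RD_{\rm in}=\big\{(R,D):\ \text{for some $Q$, }\
R(\A)\ge f_\A(Q)\ \text{for all $\A$, and }\ D\succeq\Delta(Q)\big\}.
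\]
Define $\RD_{\rm in,\det}$ in the same way, with
$\delta\ge\frac12\log\det\Delta(Q)$ as the last condition. No convex hull is
taken.

\begin{lemma}[Berger-Tung inner bound \cite{B78,T78}]\label{lem:BT}
For any Gaussian source, $\RD_{\rm in}\subseteq\RD^*$ and
$\RD_{\rm in,\det}\subseteq\RD^*_{\det}$.
\end{lemma}

Two elementary facts will be needed. First,
\begin{equation}\label{eq:compact}
f_{[N]}(Q)\ge I(x_{v_i};u_i)=\tfrac12\log\det(I+K_{v_iv_i}Q_i).
\end{equation}
A bound on the sum rate therefore confines $Q$ to a compact set, and both
inner regions are closed. Second, let $u^k=(u_k,\dots,u_N)$ and
$\rho_k(Q)=I(x;u_k|u^{k+1})$. The $u_i$ are independent given $x$, so the
chain rule gives
\begin{equation}\label{eq:vertex}
\sum_{k\in\A}\rho_k(Q)\ge f_\A(Q),\qquad\text{with equality when $\A=[j]$.}
\end{equation}

\subsection{An Outer Bound for Nonsingular Sources}\label{sec:outer}

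Assume $K\succ0$. Fix weights $\alpha_1\ge\dots\ge\alpha_N>0$ and a matrix
$W\succeq0$ of size $m_0$. The bound uses the following definitions.
\begin{itemize}
\item The cost of $Q$ is
$L(Q)=\sum_k\alpha_k\rho_k(Q)+\frac12\ip{W}{\Delta(Q)}$.
\item Put $c_1=\alpha_1$, and $c_k=\alpha_k-\alpha_{k-1}\le0$ for $k\ge2$, so
that $\sum_k\alpha_k\rho_k=\sum_kc_kI(x;u^k)$. With $K^k=\Cov(x|u^k)$, let
\[
\Omega^k=K^1WK^1-\sum_{j\le k}c_jK^j .
\]
Then $\Omega^1\preceq\dots\preceq\Omega^N$, and the gradient of $L$ in $Q_k$ is
$-\frac12\Omega^k_{v_kv_k}$.
\item $Q$ is a \emph{critical point} if it satisfies the first-order conditions
for a minimum of $L$:
\begin{equation}\label{eq:kkt}
\Omega^k_{v_kv_k}\preceq0,\qquad \Omega^k_{v_kv_k}Q_k=0\qquad(k\in[N]).
\end{equation}
\item A vertex $b$ is \emph{regular} if each $\Omega^k_{bb}$ is either positive
or negative semidefinite. Suppose the source splits into independent
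components, each a Gauss-Markov tree on the same graph, and $Q$ and $W$ are
block diagonal accordingly. In that case we require semidefiniteness only
within each component. A scalar vertex is always regular.
\end{itemize}

\begin{lemma}\label{lem:outer}
Let the source be a vector Gauss-Markov tree with $K\succ0$. Let $Q$ be a
critical point at which every branch vertex is regular. Then every code
satisfies
\begin{equation}\label{eq:outer}
\sum_k\alpha_k\big(R_k-\rho_k(Q)\big)\ge\tfrac12\ip{W}{\Delta(Q)-E}.
\end{equation}
If $W=\lambda\Delta(Q)^{-1}$ for some $\lambda\ge0$, then the root is
automatically regular, and every code also satisfies
\begin{equation}\label{eq:outerdet}
\sum_k\alpha_k\big(R_k-\rho_k(Q)\big)\ge
\frac\lambda2\log\frac{\det\Delta(Q)}{\det E}.
\end{equation}
\end{lemma}
\prf See Appendix~\ref{app:outer}.\eop

The proof borrows three ideas. The decomposition of the rate along the tree
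comes from \cite{TVW}. The use of error covariances and Fisher information in
place of the entropy-power inequality comes from \cite{WCW,EU}. The use of a
Gaussian interpolation tuned to a critical point comes from
\cite{WC13,WC14,XGLC}. What is new is to treat each unbranched path as a single
vector and to construct multipliers that join these paths at the branch
vertices.

Lemma~\ref{lem:outer} applies to critical points, not just to minimizers of
$L$. This lets us match the inner bound without a convex hull.

\begin{lemma}\label{lem:match}
Let the source be a vector Gauss-Markov tree with $K\succ0$. If all branch
vertices are scalar, then $\RD^*\subseteq\RD_{\rm in}$. If all branch vertices
other than the root are scalar, then $\RD^*_{\det}\subseteq\RD_{\rm in,\det}$.
\end{lemma}
\prf See Appendix~\ref{app:match}.\eop

\subsection{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
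Consider a vector Gauss-Markov tree, with encoders at any of its vertices.
\begin{enumerate}
\item[(a)] If every branch vertex is scalar, then $\RD^*=\RD_{\rm in}$.
\item[(b)] If every branch vertex other than the root is scalar, then
$\RD^*_{\det}=\RD_{\rm in,\det}$.
\end{enumerate}
\end{theorem}
\prf See Appendix~\ref{app:main}.\eop

When all vertices are scalar, part (a) gives Theorems 1 and 3 of \cite{TVW} and
shows that their convex hull is superfluous. For two vertices it gives the
theorem of \cite{RW}. A path that starts at the root has no branch vertex, so
part (a) solves the problem for every Gaussian Markov chain
$x_0\leftrightarrow x_1\leftrightarrow x_2\leftrightarrow\cdots$ of finitely
many vectors, with no further assumption. For a star, part (b) is the
determinant problem of \cite{UAZ} without decoder side information. It allows
each ray of the star to be replaced by a vector tree with scalar branch
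vertices.

\section{Tree Structure and Sources with Memory}\label{sec:memory}

Now let $x(t)$ be a stationary zero-mean Gaussian process with absolutely
summable autocovariance $K(t)$ and spectral density
$S(\omega)=\sum_tK(t)e^{-\mathrm{i}\omega t}$. Codes are defined as before, and
we constrain the mean squared error: $\tr E\le d$. Grouping samples into blocks
turns the branch vertices into vectors, so Theorem~\ref{thm:main} does not
apply directly. However, they remain regular at each frequency.

\begin{theorem}\label{thm:memory}
Let $K(t)$ be absolutely summable. Suppose that for every $\omega$ we have
$S(\omega)\succ0$ and $(S(\omega)^{-1})_{uv}=0$ for all distinct nonadjacent
vertices $u,v$ of a fixed tree whose branch vertices are scalar. Then the
rate-distortion region is the closure of the set of $(R,d)$ satisfying
\begin{align}
R(\A)&\ge\frac1{4\pi}\int_{-\pi}^{\pi}
\log\frac{\det(I+SQ_{[N]})}{\det(I+SQ_{\A^c})}\,d\omega
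\qquad(\A\subseteq[N]),\label{eq:specR}\\
d&\ge\frac1{2\pi}\int_{-\pi}^{\pi}
\tr\big[(S^{-1}+Q_{[N]})^{-1}\big]_{00}\,d\omega\label{eq:specD}
\end{align}
for some bounded measurable Hermitian $Q_i(\omega)\succeq0$ with
$Q_i(-\omega)=\overline{Q_i(\omega)}$.
\end{theorem}
\prf See Appendix~\ref{app:memory}.\eop

\section{A Converse for Graphical Models}\label{sec:converse}

Fix a finite connected graph $H$ with root $0$ and dimensions $m_v\ge1$, and
place an encoder at every vertex. Call a Gaussian source \emph{Markov on $H$}
if $K\succ0$ and $(K^{-1})_{uv}=0$ for all distinct nonadjacent $u,v$.

\begin{theorem}\label{thm:converse}
\begin{enumerate}
\item[(a)] $\RD^*=\RD_{\rm in}$ for every source Markov on $H$ if and only if
$H$ is a tree whose branch vertices are all scalar.
\item[(b)] $\RD^*_{\det}=\RD_{\rm in,\det}$ for every source Markov on $H$ if
and only if $H$ is a tree whose branch vertices, except possibly the root, are
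all scalar.
\end{enumerate}
When the condition fails, separation is suboptimal for some such source even
if time-sharing is allowed.
\end{theorem}
\prf See Appendix~\ref{app:converse}.\eop

Sufficiency is Theorem~\ref{thm:main}. For necessity we embed a known example
in $H$: lattice coding of the difference of two strongly correlated Gaussians
\cite{TVW,KP}, which goes back to K\"orner and Marton \cite{KM}.
Theorem~\ref{thm:converse} is a statement about graphs and dimensions. It does
not identify the individual covariance matrices for which separation is
optimal.

\appendix

\section{Proof of Lemma~\ref{lem:outer}}\label{app:outer}

Call the branch vertices \emph{junctions}. When proving \eqref{eq:outerdet},
call the root a junction as well. Delete the edges from each junction to its
children. The tree falls into downward paths, which we call \emph{segments}.

For a segment $\sigma$, let $b=b(\sigma)$ be its lowest vertex, which is a
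junction or a leaf. Let $p=p(\sigma)$ be the junction just above $\sigma$. Sums
over $\tau$ run over the segments with $p(\tau)=b(\sigma)$. Stack the vectors
of $\sigma$ and write
\[
x_\sigma=A_\sigma x_p+w_\sigma,\qquad \Cov(w_\sigma)=\Sigma_\sigma\succ0,
\]
where the $w_\sigma$ are independent. For the root segment $x_p$ is absent. For
$k\in[N+1]$, with $u^{N+1}$ empty, put
\[
\Gamma^k_\sigma=\Cov(x_\sigma|x_p,u^k),\qquad
\Lambda^k_\sigma=(\Gamma^k_\sigma)^{-1},\qquad
G^k_\sigma=\Gamma^k_\sigma\Sigma_\sigma^{-1}A_\sigma .
\]
The matrix $G^k_\sigma$ is the coefficient of $x_p$ in $\E[x_\sigma|x_p,u^k]$.
Gaussian conditioning gives
\begin{gather}
K^k_{\sigma\sigma}=\Gamma^k_\sigma+G^k_\sigma K^k_{pp}(G^k_\sigma)^T,\qquad
K^k_{\sigma0}=G^k_\sigma K^k_{p0}\qquad(0\notin\sigma),\label{eq:down}\\
\Lambda^k_\sigma=\Sigma_\sigma^{-1}+\sum_{i\ge k:\,v_i\in\sigma}Q_i
+\sum_\tau A_\tau^T\Sigma_\tau^{-1}(\Sigma_\tau-\Gamma^k_\tau)
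\Sigma_\tau^{-1}A_\tau,\label{eq:up}
\end{gather}
where the last sum occupies the block of $b$.

Let $U^k_\sigma$ be the part of $\sigma$ that runs from the highest vertex
carrying an encoder $i\ge k$ down to $b$. If there is no such vertex, let
$U^k_\sigma=\{b\}$. Then $U^{k+1}_\sigma\subseteq U^k_\sigma$. By
\eqref{eq:up}, $\Lambda^k_\sigma-\Sigma_\sigma^{-1}$ is \emph{supported on}
$U^k_\sigma$, meaning that its other rows and columns vanish.

\subsection{An Estimation Lemma}

Fix a code and write $C^k=(C_k,\dots,C_N)$. The next lemma measures the
difference between the code and the test channels by one matrix for each
segment and each $k$. It holds for any $Q$.

\begin{lemma}\label{lem:X}
There are symmetric matrices $X^k_\sigma$, $k\in[N+1]$, with the following
properties.
\begin{enumerate}
\item[(i)] $\frac12\ip{\Gamma^k_\sigma}{X^k_\sigma}
=\frac1nI(x_\sigma^n;C^k|x_p^n)-I(x_\sigma;u^k|x_p)$.
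\item[(ii)] $X^k_\sigma$ is supported on $U^k_\sigma$.
\item[(iii)] If $\Lambda^k_\sigma e=\Lambda^{k+1}_\sigma e$, then
$e^T(X^k_\sigma-X^{k+1}_\sigma)e\ge0$. If $v_k$ is neither in $\sigma$ nor
below it, then $X^k_\sigma=X^{k+1}_\sigma$. Also $X^{N+1}_\sigma=0$.
\item[(iv)] If $\sigma$ carries no encoder $i\ge k$, then
$X^k_\sigma\preceq\sum_\tau(G^k_\tau)^TX^k_\tau G^k_\tau$.
\item[(v)] For the root segment,
$[\Gamma^1_\sigma X^1_\sigma\Gamma^1_\sigma]_{00}\succeq\Delta(Q)-E$.
\end{enumerate}
\end{lemma}

\prf We drop the indices $\sigma$ and $k$. All covariances below are averaged
over the time index $t\in[n]$, which we also drop. For each $t$, take an
independent standard Brownian motion $B_s$ of the dimension of $w$, and let
\[
y_s=s\Lambda w+\Lambda^{1/2}B_s .
\]
Observing $y$ up to time $s$ is equivalent to observing $w$ in Gaussian noise
of covariance $(s\Lambda)^{-1}$. Let $\F_s$ be generated by $x_p^n$, $C^k$ and
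$(y_r^n)_{r\le s}$, and let $V(s)=\Cov(w|\F_s)$. Define
\[
X(s)=(1+s)\Lambda-(1+s)^2\Lambda V(s)\Lambda,\qquad
X=\int_0^\infty\frac{X(s)}{(1+s)^2}\,ds .
\]

Put $\xi_s=(1+s)\Lambda w-y_s=\Lambda w-\Lambda^{1/2}B_s$. Then
$X(s)=(1+s)\Lambda-\Cov(\xi_s|\F_s)$. For $s'>s$,
\[
\Cov(\xi_{s'}|\F_{s'})\preceq\Cov(\xi_{s'}|\F_s)
=\Cov(\xi_s|\F_s)+(s'-s)\Lambda .
\]
So $X(s)$ is nondecreasing. The integral converges because of this and the
finite limit found in (i). Since $(1+s)^{-2}ds$ is a probability measure,
\begin{equation}\label{eq:X0}
X\succeq X(0)=\Lambda\big(\Gamma-V(0)\big)\Lambda .
\end{equation}
This proves (v).

(i) The I-MMSE identity \cite{GSV} says that
$\frac{d}{ds}I(a;\sqrt s\,a+z)=\frac12\tr\,\Cov(a|\sqrt s\,a+z)$ for any
square-integrable vector $a$ and independent standard Gaussian $z$. Apply it to
the block of vectors $\Lambda^{1/2}w$, conditionally on $(x_p^n,C^k)$. This
gives $\frac2nI(w^n;y_s^n|x_p^n,C^k)=\int_0^s\ip{\Lambda}{V(r)}dr$. We also
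have $\frac2nI(w^n;y_s^n|x_p^n)=\log\det(I+s\Sigma\Lambda)$. The second
quantity exceeds the first by $\frac2nI(y_s^n;C^k|x_p^n)$. Hence, with
$m=\dim w$,
\[
\int_0^s\frac{\ip{\Gamma}{X(r)}}{(1+r)^2}\,dr
=m\log(1+s)-\log\det(I+s\Sigma\Lambda)+\frac2nI(y_s^n;C^k|x_p^n).
\]
As $s\to\infty$, the first two terms together tend to
$-\log\det(\Sigma\Lambda)=-2I(x_\sigma;u^k|x_p)$. The last term tends to
$\frac2nI(x_\sigma^n;C^k|x_p^n)$ by martingale convergence, because $C^k$ takes
finitely many values and $y_s/s\to\Lambda w$.

(ii) Let $e$ vanish on $U$, so that $\Lambda e=\Sigma^{-1}e$. Then
$e^T\xi_s=e^T\Sigma^{-1}w-e^T\Lambda^{1/2}B_s$. This variable is uncorrelated
with $x_v$ for $v\in U$. Since $b\in U$, it is uncorrelated with $x_v$ for
$v\notin\sigma$. Its covariance with $y_r$, for $r\le s$, is
$re^T\Lambda-re^T\Lambda=0$. These jointly Gaussian variables determine $\F_s$,
so $e^T\xi_s$ is independent of $\F_s$. Therefore
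$\Cov(\xi_s|\F_s)e=\Cov(\xi_s)e=(1+s)\Lambda e$, that is, $X(s)e=0$.

(iii) The message $C^{k+1}$ is part of $C^k$, and
$\Lambda^{k+1}\preceq\Lambda^k$. So the observation at index $k+1$ is a
degraded version of the one at index $k$, and $V^k(s)\preceq V^{k+1}(s)$. If
$\Lambda^ke=\Lambda^{k+1}e=h$, then
\[
e^T\big(X^k(s)-X^{k+1}(s)\big)e=(1+s)^2h^T\big(V^{k+1}(s)-V^k(s)\big)h\ge0 .
\]
Given $x_p^n$, the subtree that starts with $\sigma$ is independent of the rest
of the tree. Encoders outside that subtree thus affect neither $\Lambda$ nor
$V(s)$, which proves the second claim. For $k=N+1$ we have
$\Lambda=\Sigma^{-1}$ and $V(s)=\Sigma/(1+s)$, so $X(s)=0$.

(iv) Consider
\[
\eta=(K^{-1}x)_\sigma-\Lambda^{1/2}B_s
=\Sigma^{-1}w-\Lambda^{1/2}B_s-\sum_\tau A_\tau^T\Sigma_\tau^{-1}w_\tau .
\]
It is uncorrelated with $x_v$ for $v\notin\sigma$, and $\E[\eta w^T]=I$. It
follows that $\eta$ is uncorrelated with $y_r$ for $r\le s$. By hypothesis
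$C^k$ depends only on vertices outside $\sigma$, so $\eta$ is independent of
$\F_s$. Writing $\tilde w=w-\E[w|\F_s]$, we get $\E[\eta\tilde w^T]=I$.

Let $\hat\eta=\E[\eta|\F_s,x_\sigma^n]$. Then $\E[\hat\eta\tilde w^T]=I$ as
well. By the tree property, $\hat\eta$ is obtained from $\eta$ by replacing
each $w_\tau$ with $\hat w_\tau=\E[w_\tau|x_b^n,C^k]$. Given $x_b^n$, the
$\hat w_\tau$ have mean zero and are independent of one another and of $(w,B)$.
Their covariances are $\Sigma_\tau-V_\tau(0)$. Using \eqref{eq:up},
\begin{align*}
\Cov(\hat\eta)&=\Sigma^{-1}+s\Lambda+\sum_\tau A_\tau^T\Sigma_\tau^{-1}
\big(\Sigma_\tau-V_\tau(0)\big)\Sigma_\tau^{-1}A_\tau\\
&=(1+s)\Lambda+\sum_\tau G_\tau^TX_\tau(0)G_\tau .
\end{align*}
Consequently
\[
0\preceq\Cov\big((1+s)\Lambda\tilde w-\hat\eta\big)
=-X(s)+\sum_\tau G_\tau^TX_\tau(0)G_\tau .
\]
Integrate over $s$ and apply \eqref{eq:X0} to each $\tau$.\eop

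\subsection{A Silencing Lemma}

From now on $Q$ is a critical point.

\begin{lemma}\label{lem:silent}
Suppose $\Omega^k_{vv}\preceq0$. Then $Q_j=0$ for every $j\le k$ with $v_j$
below $v$. Moreover $\Omega^k_{TT}\preceq0$, where $T$ consists of $v$ and all
vertices below it.
\end{lemma}

\prf Let $\Psi^i=\Cov(x_T|x_v,u^i)$, and let $\Phi^i$ be the coefficient of
$x_v$ in $\E[x_T|x_v,u^i]$. Both depend only on those $Q_l$, $l\ge i$, with
$v_l$ below $v$. We have $K^i_{TT}=\Phi^iK^i_{vv}(\Phi^i)^T+\Psi^i$ and
$K^1_{T0}=\Phi^1K^1_{v0}$.

Suppose $Q_i=0$ for all $i<j$ with $v_i$ below $v$. Then $(\Phi^i,\Psi^i)$
takes a common value $(\Phi,\Psi)$ for $i\le j$. Since
$\sum_{i\le j}c_i=\alpha_j$,
\begin{equation}\label{eq:subtree}
\Omega^j_{TT}=\Phi\,\Omega^j_{vv}\Phi^T-\alpha_j\Psi .
\end{equation}
Now let $j$ be the smallest index with $v_j$ below $v$ and $Q_j\ne0$, and
suppose $j\le k$. Then $\Omega^j_{vv}\preceq\Omega^k_{vv}\preceq0$, and
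$\Psi_{v_jv_j}\succ0$ because $K\succ0$. So \eqref{eq:subtree} gives
$\Omega^j_{v_jv_j}\prec0$, which contradicts \eqref{eq:kkt}. This proves the
first claim. The second follows from \eqref{eq:subtree} with $j=k$.\eop

We can now check that the root is regular when $W=\lambda\Delta(Q)^{-1}$. If
$Q_1=\dots=Q_{k-1}=0$, then $\Omega^k_{00}=(\lambda-\alpha_k)\Delta(Q)$. When
$\alpha_k>\lambda$ this is negative definite, and so $Q_k=0$: use
\eqref{eq:kkt} if $v_k=0$, and Lemma~\ref{lem:silent} otherwise. By induction,
$\Omega^k_{00}\prec0$ as long as $\alpha_k>\lambda$, and
$\Omega^k_{00}\succeq0$ at the first $k$ with $\alpha_k\le\lambda$. It stays
positive semidefinite afterwards, since $\Omega^k$ increases with $k$. Thus
every junction is regular in both parts of Lemma~\ref{lem:outer}.

\subsection{A Multiplier Lemma}

If the source has several components, we carry out this subsection in each
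component separately and take direct sums, which preserves the conclusions. So
assume there is one component.

For a junction $b$, let $\kappa_b$ be the largest $k$ with
$\Omega^k_{bb}\preceq0$, or $0$ if there is none. For $0\le k\le N$ put
\[
P^k_b=\begin{cases}0,&k\le\kappa_b,\\ \Omega^k_{bb},&k>\kappa_b.\end{cases}
\]
For a leaf $b$ that is not a junction, put $P^k_b=0$. Define $M^0_\sigma=0$
and, for $k\ge1$,
\[
M^k_\sigma=\begin{cases}
\Gamma^1_\sigma W\Gamma^1_\sigma,&0\in\sigma,\\[2pt]
\sum_{j\le k}G^j_\sigma(P^j_p-P^{j-1}_p)(G^j_\sigma)^T,&0\notin\sigma .
\end{cases}
\]
Finally let
\[
Z^k_\sigma=\sum_{j\le k}c_j\Gamma^j_\sigma+P^k_b-M^k_\sigma .
\]

\begin{lemma}\label{lem:Z}
For every segment $\sigma$:
\begin{enumerate}
\item[(i)] $0=P^0_b\preceq P^1_b\preceq\dots\preceq P^N_b$, and $P^k_b=0$ if
$\sigma$ carries an encoder $i\ge k$.
\item[(ii)] If $v_k$ is in $\sigma$ or below it, then with $U=U^k_\sigma$,
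\[
(Z^k_\sigma)_{UU}\succeq0,\qquad
(Z^k_\sigma)_{UU}\,(\Lambda^k_\sigma-\Lambda^{k+1}_\sigma)_{UU}=0 .
\]
\end{enumerate}
\end{lemma}

\prf (i) Regularity gives $\Omega^k_{bb}\succeq0$ for $k>\kappa_b$, and the
monotonicity follows. This is the only place where regularity is used.

Suppose $\sigma$ carries an encoder $i\ge k$, and choose it so that $v=v_i$ is
highest. Then $\Omega^k_{vv}\preceq\Omega^i_{vv}\preceq0$ by \eqref{eq:kkt}.
Lemma~\ref{lem:silent} gives
\begin{equation}\label{eq:UU}
\Omega^k_{UU}\preceq0 .
\end{equation}
In particular $\Omega^k_{bb}\preceq0$, so $P^k_b=0$.

(ii) Suppose first that $0\notin\sigma$ and $k\le\kappa_p$. Then
$M^k_\sigma=0$. By Lemma~\ref{lem:silent} at $p$, we have
$\Gamma^1_\sigma=\dots=\Gamma^{k+1}_\sigma$. So
$Z^k_\sigma=\alpha_k\Gamma^1_\sigma+P^k_b\succeq0$ and
$\Lambda^k_\sigma=\Lambda^{k+1}_\sigma$, as required.

In all remaining cases we claim that
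\begin{equation}\label{eq:Z}
Z^k_\sigma=P^k_b-\Omega^k_{\sigma\sigma}.
\end{equation}
For the root segment this holds because $\Gamma^j_\sigma=K^j_{\sigma\sigma}$.
Otherwise $k>\kappa_p$, and \eqref{eq:down} gives, with $\Omega^0=0$,
\[
\Omega^k_{\sigma\sigma}=\sum_{j\le k}G^j_\sigma
(\Omega^j_{pp}-\Omega^{j-1}_{pp})(G^j_\sigma)^T
-\sum_{j\le k}c_j\Gamma^j_\sigma .
\]
By Lemma~\ref{lem:silent}, $G^1_\sigma=\dots=G^{\kappa_p+1}_\sigma$. The terms
$j\le\kappa_p+1$ of the first sum therefore telescope, and that sum equals
$M^k_\sigma$. This proves \eqref{eq:Z}. Two cases remain.
\begin{itemize}
\item \emph{The segment carries an encoder $i\ge k$.} By (i), \eqref{eq:UU} and
\eqref{eq:Z}, we have $(Z^k_\sigma)_{UU}=-\Omega^k_{UU}\succeq0$. Let $v$ be
the top of $U$. If $v_k$ is below $v$, then $Q_k=0$ by Lemma~\ref{lem:silent},
so $\Lambda^k_\sigma=\Lambda^{k+1}_\sigma$. Otherwise $v_k=v$, and
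$\Lambda^k_\sigma-\Lambda^{k+1}_\sigma=Q_k$ by \eqref{eq:up}. Then
$\ip{(Z^k_\sigma)_{UU}}{Q_k}=0$ by \eqref{eq:kkt}. Two positive semidefinite
matrices with zero inner product have zero product.
\item \emph{It carries no such encoder.} Then $U=\{b\}$, the vertex $v_k$ is
below $b$, and $b$ is a junction. If $k>\kappa_b$, then $(Z^k_\sigma)_{UU}=0$.
If $k\le\kappa_b$, then $(Z^k_\sigma)_{UU}=-\Omega^k_{bb}\succeq0$, and $Q_k=0$
by Lemma~\ref{lem:silent}.\eop
\end{itemize}

\subsection{Combining the Lemmas}

For all $\sigma$ and $k$,
\begin{equation}\label{eq:pair}
\ip{Z^k_\sigma}{X^k_\sigma-X^{k+1}_\sigma}\ge0 .
\end{equation}
Indeed, the difference vanishes unless $v_k$ is in $\sigma$ or below it. In
that case it is supported on $U=U^k_\sigma$, by Lemma~\ref{lem:X}(ii). The
matrix $\Lambda^k_\sigma-\Lambda^{k+1}_\sigma$ is also supported on $U$. So by
Lemma~\ref{lem:Z}(ii), $(Z^k_\sigma)_{UU}$ is a sum of matrices $ee^T$ with
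$\Lambda^k_\sigma e=\Lambda^{k+1}_\sigma e$. Now apply Lemma~\ref{lem:X}(iii).

Let $J_\sigma=\sum_k\ip{M^k_\sigma-M^{k-1}_\sigma}{X^k_\sigma}$. Sum
\eqref{eq:pair} over $k$ by parts, using $Z^0_\sigma=0$ and $X^{N+1}_\sigma=0$.
This gives
\[
\sum_kc_k\ip{\Gamma^k_\sigma}{X^k_\sigma}
\ \ge\ J_\sigma-\sum_k\ip{P^k_b-P^{k-1}_b}{X^k_\sigma}
\ \ge\ J_\sigma-\sum_\tau J_\tau .
\]
For the second inequality, note that $P^k_b-P^{k-1}_b\succeq0$ by
Lemma~\ref{lem:Z}(i), and that it is nonzero only when Lemma~\ref{lem:X}(iv)
applies. Summing over segments leaves only the term of the root segment
$\sigma_0$:
\begin{equation}\label{eq:tele}
\sum_\sigma\sum_kc_k\ip{\Gamma^k_\sigma}{X^k_\sigma}\ge J_{\sigma_0}
=\ip{\Gamma^1_{\sigma_0}W\Gamma^1_{\sigma_0}}{X^1_{\sigma_0}} .
\end{equation}

Next, $nR_k\ge H(C_k|C^{k+1})=I(x^n;C^k)-I(x^n;C^{k+1})$. The chain rule and
the tree property give $I(x^n;C^k)=\sum_\sigma I(x^n_\sigma;C^k|x^n_p)$, and
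likewise for $u^k$. Hence Lemma~\ref{lem:X}(i) and \eqref{eq:tele} yield
\[
\sum_k\alpha_k\big(R_k-\rho_k(Q)\big)\ge
\sum_kc_k\Big(\frac1nI(x^n;C^k)-I(x;u^k)\Big)\ge\frac12J_{\sigma_0}.
\]
By Lemma~\ref{lem:X}(v), $J_{\sigma_0}\ge\ip{W}{\Delta(Q)-E}$. This proves
\eqref{eq:outer}.

For \eqref{eq:outerdet} we have $\sigma_0=\{0\}$ and
$\Gamma^1_{\sigma_0}=\Delta(Q)$. Lemma~\ref{lem:X}(i) then gives
\[
\frac12J_{\sigma_0}=\lambda\Big(\frac1nI(x_0^n;C^1)-I(x_0;u^1)\Big)
\ge\frac\lambda2\log\frac{\det\Delta(Q)}{\det E},
\]
because $h(x_0^n|C^1)\le\frac n2\log\det(2\pi eE)$.\eop

\section{Proof of Lemma~\ref{lem:match}}\label{app:match}

Let $(R,D)\in\RD^*$. Measure the worst violation of the constraints by
\[
\mu(Q)=\max\Big\{\max_{\A\subseteq[N]}\big[f_\A(Q)-R(\A)\big],\
\tfrac12\lambda_{\max}\big(\Delta(Q)-D\big)\Big\}.
\]
The empty set shows that $\mu\ge0$. We must find $Q$ with $\mu(Q)=0$. Note that
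$\mu(Q)$ is the maximum of
\[
g(Q)=\sum_\A\theta_\A\big[f_\A(Q)-R(\A)\big]+\tfrac12\ip{W}{\Delta(Q)-D}
\]
over $\theta_\A\ge0$ and $W\succeq0$ with $\sum_\A\theta_\A+\tr W=1$.

Fix $\epsilon>0$. By \eqref{eq:compact}, $\epsilon f_{[N]}+\mu$ has a minimizer
$Q$. At $Q$, a directional derivative of $\mu$ is the largest directional
derivative of $g$ over the maximizing pairs $(\theta,W)$. These pairs form a
compact convex set. By the minimax theorem, there is one maximizing pair for
which $\epsilon f_{[N]}+g$ has nonnegative derivative in every feasible
direction. Fix that pair. It has $\theta_\A>0$ only if
$f_\A(Q)=R(\A)+\mu(Q)$.

Put $\alpha_i=\epsilon+\sum_{\A\ni i}\theta_\A$, and relabel the encoders so
that $\alpha_1\ge\dots\ge\alpha_N$. By \eqref{eq:vertex}, for every $Q'$,
\begin{equation}\label{eq:major}
\sum_k\alpha_k\rho_k(Q')\ge\epsilon f_{[N]}(Q')+\sum_\A\theta_\A f_\A(Q').
\end{equation}
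Equality holds at $Q'=Q$. To see this, set $\alpha_{N+1}=\epsilon$ and compute
\begin{align*}
\sum_k(\alpha_k-\epsilon)\rho_k(Q)
&=\sum_k(\alpha_k-\alpha_{k+1})f_{[k]}(Q)\\
&\le\sum_k(\alpha_k-\epsilon)R_k+(\alpha_1-\epsilon)\mu(Q)\\
&\le\sum_\A\theta_\A\big(R(\A)+\mu(Q)\big)=\sum_\A\theta_\A f_\A(Q).
\end{align*}
So $Q$ minimizes $L-(\epsilon f_{[N]}+g)$. It follows that $L$ also has
nonnegative derivative in every feasible direction at $Q$, which is
\eqref{eq:kkt}.

The branch vertices are scalar, hence regular. So \eqref{eq:outer} holds for
every code, and by closure it holds with $(R,D)$ in place of $(R,E)$.
Substituting the equality case of \eqref{eq:major}, we obtain
\[
\epsilon R([N])\ge\epsilon f_{[N]}(Q)+g(Q)=\epsilon f_{[N]}(Q)+\mu(Q).
\]
Thus $f_{[N]}(Q)\le R([N])$ and $\mu(Q)\le\epsilon R([N])$. By
\eqref{eq:compact}, the minimizers have a limit point as $\epsilon\to0$, and
$\mu$ vanishes there.

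For the determinant constraint, replace the last entry of $\mu$ by
$\frac12\log\det\Delta(Q)-\delta$, with a scalar multiplier $\lambda\ge0$. At
the minimizer $Q$, the corresponding term of $g$ has the same gradient as
$\frac12\ip{W}{\Delta(\cdot)}$ with $W=\lambda\Delta(Q)^{-1}$. The argument is
then unchanged, with \eqref{eq:outerdet} in place of \eqref{eq:outer}.\eop

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

As in \cite{TVW}, singular sources are handled by continuity. The following
fact is a simple form of the semicontinuity property used there.

\begin{lemma}\label{lem:cont}
Let $K_j\to K$, where $K$ has nonsingular diagonal blocks. If a code for $K$
has rates $R$ and error matrix $E$, then $(R,E_j)$ is achievable for $K_j$, for
some $E_j\to E$.
\end{lemma}

\prf Couple the sources as $K_j^{1/2}z$ and $K^{1/2}z$, with $z$ standard
Gaussian, and use the same encoders and decoder for both. By Lusin's theorem,
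each encoder is locally constant on a compact set of probability arbitrarily
close to one. The law of its input under $K_j$ converges in total variation,
since the limit is nonsingular. So the two sets of messages agree with
probability tending to one. The decoder takes finitely many values, so the
second moments of its error converge to $E$.\eop

Add $I/j$ to the covariance of each $w_v$. This gives nonsingular trees
$K_j\to K$. Take any code for $K$. By Lemmas~\ref{lem:cont}
and~\ref{lem:match}, $(R,E_j)$ lies in $\RD_{\rm in}$ for $K_j$. The
corresponding test channels are bounded, by \eqref{eq:compact}. Since $f_\A$
and $\Delta$ are continuous in $(K,Q)$, a limit point shows that
$(R,E)\in\RD_{\rm in}$ for $K$. This region is closed, so it contains $\RD^*$.
Lemma~\ref{lem:BT} gives the reverse inclusion. Part (b) follows in the same
way, since $E\succ0$ and $\Delta(Q)\succ0$.\eop

\section{Proof of Theorem~\ref{thm:memory}}\label{app:memory}

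We use a simulation argument in both directions. Let $K'$ and $K''$ be
covariances of a whole source block, with $K'\succeq\theta K''$ and $\theta>0$.
Then a code for $K'$ gives a code for $K''$ with the same message sizes and at
most $1/\theta$ times the squared error. To see this, apply the code to
$\sqrt\theta\,x+z$, where $z\sim\mathcal N(0,K'-\theta K'')$ is known to all
terminals. The decoder subtracts $z_0$ and rescales. Then fix a value of $z$
that does at least as well as the average.

Let $T_n(F)$ be the block Toeplitz matrix with symbol $F$, and let
$\lambda_0=\min_\omega\lambda_{\min}(S(\omega))>0$. For an integer $g$ put
\[
\beta=\sum_{|t|>g}\|K(t)\|,\qquad \theta=1-\beta/\lambda_0 .
\]
Then $\theta\to1$ as $g\to\infty$, and we take $g$ large enough that
$\theta>0$.

\subsection{The Outer Bound}

Take a code that achieves $(R,d)$. By concatenation, its length $n$ may be
taken arbitrarily large. Let $m=n+g$, and consider the \emph{periodic source}
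of $m$ samples whose covariance has blocks $\sum_rK(t-t'+rm)$. This matrix is
block circulant, with Fourier blocks $S(\omega_\ell)$ at
$\omega_\ell=2\pi\ell/m$.

Let $K''$ be the covariance of its first $n$ samples. Then
$K''\succeq\lambda_0I$, and bounding block row sums gives
$\|K''-T_n(S)\|\le\beta$. So $T_n(S)\succeq\theta K''$. Simulate the code on
these $n$ samples and estimate the other $g$ by zero. This encodes one period
with rates at most $mR$ and total squared error at most $d'=nd/\theta+O(g)$.

Regard one period as a single sample of a nonsingular vector Gauss-Markov tree.
Repeat Appendix~\ref{app:match} with the constraint $\tr\Delta(Q)\le d'$, so
that $W$ is a multiple of the identity, and minimize over block circulant $Q_i$
only. Two points need checking.
\begin{itemize}
\item Every $\Omega^k$ is block circulant, so the gradient of $L$ is too.
Averaging a feasible direction over cyclic shifts keeps it feasible and does
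not change the derivative. Hence the restricted first-order conditions imply
\eqref{eq:kkt}.
\item The real Fourier transform splits the source into independent components,
one for each pair $\pm\omega_\ell$, and $Q$ and $W$ are block diagonal
accordingly. At a branch vertex $b$, each component of $\Omega^k_{bb}$
represents a $1\times1$ Hermitian matrix. It is therefore a real multiple of
the identity, and $b$ is regular.
\end{itemize}
We obtain matrices $Q_i(\omega_\ell)$ that satisfy \eqref{eq:specR} and
\eqref{eq:specD}, with the integrals replaced by Riemann sums and $d$ replaced
by $d'/m$.

Extend each $Q_i$ to be constant on the arc centered at $\omega_\ell$. On that
arc, $e^{-\gamma}S(\omega_\ell)\preceq S(\omega)\preceq e^\gamma S(\omega_\ell)$,
where $\gamma\to0$ as $m\to\infty$. Passing from sums to integrals changes each
log-determinant by at most $\gamma\sum_vm_v$, and the distortion by a factor of
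at most $e^\gamma$. These bounds do not depend on $Q$. Let $n\to\infty$ and
then $g\to\infty$.

\subsection{The Inner Bound}

By Fej\'er approximation and dominated convergence, we may assume the $Q_i$ are
continuous. Apply Lemma~\ref{lem:BT} to i.i.d.\ blocks with covariance
$T_n(S)$, using the test channels $T_n(Q_i)$.

We use the following standard facts \cite{GC}. For continuous $F\succ0$, the
matrices $T_n(F)^{-1}$ and $T_n(F^{-1})$ differ by $o(\sqrt n)$ in Frobenius
norm, and $\frac1n\log\det T_n(F)\to\frac1{2\pi}\int\log\det F$. Thus
$T_n(S)^{-1}+T_n(Q_\A)$ differs by $o(\sqrt n)$ from $T_n(S^{-1}+Q_\A)$. Both
are uniformly bounded and uniformly positive definite. So the rate bounds and
the distortion per sample converge to the right sides of \eqref{eq:specR} and
\eqref{eq:specD}.

Now cut the actual process into windows of length $n$, separated by gaps of
length $g$. For any number of windows, their joint covariance $K''$ satisfies
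$K''\succeq\lambda_0I$ and $\|K''-I\otimes T_n(S)\|\le\beta$. So
$I\otimes T_n(S)\succeq\theta K''$, and we can simulate the code for i.i.d.\
blocks. Estimating the gaps by zero adds $O(g/n)$ to the distortion. Let
$n\to\infty$ and then $g\to\infty$.\eop

\section{Proof of Theorem~\ref{thm:converse}}\label{app:converse}

Only necessity remains. Let $a_1,a_2$ be jointly Gaussian, each of variance
$\nu>1$, such that $y=a_1-a_2$ has variance one. By \cite[Proposition~3]{TVW},
there is a finite $R_\star$, independent of $\nu$, such that separate encoders
of $a_1$ and $a_2$ of rate $R_\star$ allow $y$ to be estimated with mean squared
error at most $1/2$.

\subsection{Embedding the Example}

We construct a source $K$ that is a limit of sources Markov on $H$. Its root
has first coordinate $y$, and two other vertices $r_1,r_2$ have first
coordinates $a_1,a_2$. All coordinates not mentioned are independent standard
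Gaussians.

\begin{itemize}
\item \emph{$H$ is a tree with a branch vertex $b$ such that $m_b\ge2$.} For
part (b), take $b\ne0$. Let the first two coordinates of $x_b$ be $(y,a_2)$,
and let $r_1,r_2$ be two children of $b$. Give every proper ancestor of $b$ the
first coordinate $y$. This is a singular Gauss-Markov tree, and it is
approximated as in Appendix~\ref{app:main}.

\item \emph{$H$ has a cycle.} Take a shortest path from the root to the cycle,
ending at $b$. Let $b,r_1,r_2,b'$ be consecutive on the cycle, with $b'=b$ for
a triangle. Let $Y$ be the set of vertices of the path and the cycle other than
$r_1,r_2$. It is connected and contains the root. In $K$, every vertex of $Y$
has first coordinate $y$.

To approximate $K$, give these vertices separate variables $y_v$. Let $\varphi$
be the precision form of $(a_1,a_2)$, and use the precision form
\[
\varphi(a_1,a_2)+\kappa\big[(a_1-a_2)^2-2a_1y_b+2a_2y_{b'}+y_b^2\big]
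+\kappa'\sum(y_u-y_v)^2,
\]
where the sum is over the edges within $Y$. This form couples only adjacent
vertices. On the subspace where all $y_v$ agree, it equals
$\varphi+\kappa(a_1-a_2-y_b)^2$, which is positive definite. So the whole form
is positive definite for large $\kappa'$. Letting $\kappa'\to\infty$ and then
$\kappa\to\infty$ gives $K$.
\end{itemize}

\subsection{Suboptimality of Separation}

Choose $\epsilon>0$ with $(1-\epsilon)^{2m_0}>1/2$. Then choose $\nu$ with
$e^{4R_\star/\epsilon}/(2\nu)\le\epsilon$. Let $K_j\to K$ be Markov on $H$. Let
$R$ give rate $R_\star$ to $r_1$ and $r_2$, and rate zero to all other
vertices.

By Lemma~\ref{lem:cont}, $(R,E_j)$ is achievable for $K_j$, where $E_j\to E$
and the $(1,1)$ entry of $E$ is at most $1/2$. In the cases needed for part
(b), the other coordinates of $x_0$ are independent standard Gaussians, so
$\det E\le1/2$ as well.

Now suppose $(R,D_j)$ lies in the convex hull of $\RD_{\rm in}$ for $K_j$.
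Every term of the convex combination has rate zero outside $r_1,r_2$, which
forces the test channels there to vanish. Terms of total weight at least
$1-\epsilon$ have sum rate at most $2R_\star/\epsilon$. By \eqref{eq:compact},
their test channels lie in a fixed compact set. Any limit point $Q$ of these as
$j\to\infty$ satisfies $f_{[N]}(Q)\le2R_\star/\epsilon$ for the source $K$.

Under $K$, the test channel at $r_i$ amounts to a scalar observation of $a_i$
with some precision $q_i$, and $\frac12\log(1+\nu q_i)\le2R_\star/\epsilon$.
The sum $a_1+a_2$ is independent of $y$. Even if it is revealed to the decoder,
the error variance of $y$ is
\[
\frac1{1+(q_1+q_2)/4}\ge\frac1{1+\epsilon}\ge1-\epsilon .
\]
So the $(1,1)$ entry of $\Delta(Q)$ is at least $1-\epsilon$. In the cases
needed for part (b), $\Delta(Q)\succeq(1-\epsilon)I$. By compactness,
\[
\liminf_j\,(D_j)_{11}\ge(1-\epsilon)^2>\tfrac12 ,
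\]
and in part (b), $\liminf_j\det D_j\ge(1-\epsilon)^{2m_0}>1/2$. For large $j$,
therefore, separation with time-sharing cannot match $E_j$, and in part (b) it
cannot match $\det E_j$.\eop

\end{document}
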